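# The successive approximation algorithm for the multiple knapsack problem: the worst-case ratio for m knapsacks and its limit for identical knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract** The successive approximation algorithm for the multiple knapsack problem fills the knapsacks from the smallest to the largest, each with a most profitable feasible set of the remaining items. Wang and Xing determined its worst-case ratios for two and three knapsacks and asked what happens for four or more. We prove that the worst-case ratio over all choices of $m$ capacities is $m/(2m-1)$. Our main result concerns identical capacities, where the standard guarantee tends to $1-1/\mathrm e=0.632\ldots$ as $m\to\infty$. We prove that the worst-case ratio in this case tends to

$$1-\frac{512}{1025}\Big(\frac13+\frac17+\frac1{15}+\frac1{31}+\sum_{s\ge1}\frac1{33^s-1}\Big)=0.696639\ldots.$$

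Error bounds are also given when the single knapsack problems are solved approximately.

**Keywords** Multiple knapsack problem · Approximation algorithm · Worst-case analysis

## 1 Introduction

An instance of the multiple knapsack problem (MKP) consists of $m$ knapsacks with capacities $c_i$ and finitely many items with positive profits $p_j$ and weights $w_j$. One seeks a most profitable set of items that can be distributed among the knapsacks without exceeding any capacity. The case $m=1$ is the 0-1 knapsack problem (KP).

MKP has a PTAS, but no FPTAS even for two identical knapsacks unless P = NP (Chekuri and Khanna 2005). KP has an FPTAS (Ibarra and Kim 1975) and practical exact algorithms (Kellerer et al. 2004). This makes it attractive to treat MKP by calling a KP algorithm once for each knapsack.

Chekuri and Khanna (2005) show that, up to the error of the KP algorithm, this method earns at least $1/2$ of the optimum in any order of the knapsacks, and at least $1-1/\mathrm e$ of it for identical knapsacks. The second bound is the limit of the classical greedy guarantee $1-(1-1/m)^m$ (Nemhauser et al. 1978). Both arguments apply to arbitrary downward closed set systems, and in that generality neither constant can be improved (de Jong and Uetz 2017).

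Wang and Xing (2009) take the knapsacks in nondecreasing order of capacity and classify the worst-case ratios for $m=2,3$. Their smallest ratios are $2/3$ and $3/5$, and for identical knapsacks they obtain $3/4$ in both cases. They leave $m\ge4$ open.

A related rule has been studied in bin packing, where all items must be packed and the bins are counted. When profits equal weights, Graham (1972) gives the lower bound $\sum_{s\ge1}1/(2^s-1)$ on its asymptotic ratio. Caprara and Pferschy (2004) give a nearby upper bound, and Epstein et al. (2016) prove that Graham's value is exact. For general profits the ratio is $1.7$ (Dósa and Epstein 2012).

This paper finds the worst-case ratio over all capacities for every $m$, and the limit of the ratio for identical knapsacks. Two ideas come from the bin packing work. Our instance for identical knapsacks starts with Graham's weights. Also, like Epstein et al., we charge each item a share of its knapsack and examine an optimal knapsack in reverse order of packing. The resulting extremal problem is different here, because profits are free and enter the objective. Its solution follows the powers of two up to 32 and then the powers of 33.

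Section 2 fixes the notation and lists the results. Section 3 analyzes the algorithm with an exact KP solver, and Sect. 4 treats approximate solvers.

## 2 Preliminaries

### 2.1 Notations

Following Wang and Xing, let $H$ be an exact algorithm and $H_\epsilon$ a $(1-\epsilon)$-approximation algorithm for KP, where $0<\epsilon<1$.

**Algorithm $H^m$ ($H^m_\epsilon$):**

Step 1. Number the knapsacks so that $c_1\le\dots\le c_m$.

Step 2. For $i=1,\dots,m$, run $H$ ($H_\epsilon$) on the unpacked items with capacity $c_i$, and put the resulting set $S_i$ into knapsack $i$.

Write $w(S)$ and $p(S)$ for the weight and profit of a set or multiset $S$. Let $O_1,\dots,O_m$ be an optimal packing and $O$ its union. Put $z=\sum_ip(S_i)$ and $z^*=p(O)$. Let $\pi_i$ be the optimal value of the $i$th KP instance in Step 2, so that $p(S_i)=\pi_i$ for $H^m$. The *worst-case ratio* on a class of instances is the infimum of $z/z^*$ over the class and over all ways of breaking ties.

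We use the constants

$$\beta=\frac13+\frac17+\frac1{15}+\frac1{31}+\sum_{s\ge1}\frac1{33^s-1}=0.6073130218\ldots,$$

$$\lambda=1-\beta,\qquad \gamma=\frac{512}{1025}\beta,\qquad \rho=1-\gamma=0.6966397\ldots.$$

### 2.2 Summary of results

Table 1 compares the results with earlier bounds. The ratio in its first row is approached even when the capacities are arbitrarily close to one another. The larger constant in the second row therefore depends on their being exactly equal.

**Table 1** Worst-case ratios of $H^m$

| Capacities | Wang and Xing | Earlier bound for all $m$ | This paper |
|---|---|---|---|
| Unrestricted | $2/3$ for $m=2$, $3/5$ for $m=3$ | $\ge1/2$ | $m/(2m-1)$ for all $m$ |
| Identical | $3/4$ for $m=2,3$ | $\ge1-(1-1/m)^m$ | Tends to $\rho$ as $m\to\infty$ |

## 3 Successive approximation algorithm $H^m$

We start from the same observation as Wang and Xing. It is immediate from the definition of $\pi_i$.

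**Lemma 1** *If a set $S$ is disjoint from $S_1,\dots,S_{i-1}$ and $w(S)\le c_i$, then $p(S)\le\pi_i$.*

### 3.1 The worst-case ratio for unrestricted capacities

**Theorem 1** *For every $m\ge2$, the worst-case ratio of $H^m$ over all capacities is $m/(2m-1)$.*

*Proof* Let $R_i=O_i\setminus(S_1\cup\dots\cup S_{m-1})$. Since $c_i\le c_m$, Lemma 1 gives $p(R_i)\le\min\{\pi_i,\pi_m\}$. Hence

$$z^*\le z-p(S_m)+\min\Big\{\sum_i\pi_i,\ m\pi_m\Big\}.\tag{1}$$

The minimum equals $\min\{z,mp(S_m)\}$, which is at most $(1-1/m)z+p(S_m)$. Thus $z^*\le(2-1/m)z$. Tightness follows from the next instance.

**Instance 1** Take $B\ge2^m$ and $c_i=2B-2^{m-i}$. For $1\le j<m$, item $j$ has weight $B-2^{m-j-1}$ and profit $1+(m-j)\epsilon$. There are also $m$ items of weight $B$ and profit 1.

Once items $1,\dots,i-1$ are removed, each remaining item fits into knapsack $i$, but the two lightest do not fit together. So $H^m$ packs item $i$ alone for each $i<m$, and then one item of weight $B$. On the other hand, every knapsack can take an item of weight $B$, and knapsack $j+1$ then still has room for item $j$. Therefore $z/z^*\to m/(2m-1)$ as $\epsilon\to0$. Note that $c_m/c_1\to1$ as $B\to\infty$. □

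### 3.2 The limiting ratio for identical capacities

**Theorem 2** *Let $\rho_m$ be the worst-case ratio of $H^m$ when $c_1=\dots=c_m$. Then $\lim_{m\to\infty}\rho_m=\rho$. Moreover, $\rho_m\ge\rho-\delta_m$, where $\delta_m=O((\log m/m)^{1/3})$.*

The proof rests on an inequality for a single knapsack. Consider a list of items $1,\dots,n$ of total weight at most 1, together with numbers $v_1,\dots,v_n\ge1$. Call it *admissible* if, for every $l$, each **multiset** of the items $1,\dots,l$ with weight at most 1 has profit at most $v_l$.

**Lemma 2** *Every admissible list satisfies*

$$\sum_{l=1}^n\frac{p_l}{v_l}-\gamma\sum_{l=1}^np_l\le1.\tag{2}$$

Section 3.2.1 derives the theorem from this lemma, which is proved in Sects. 3.2.2 and 3.2.3.

#### 3.2.1 Reduction to one knapsack

*Proof of Theorem 2* Let the capacity be 1. We have $\pi_1\ge\dots\ge\pi_m$. If $\pi_m=0$, every item that fits is packed and $z=z^*$. Otherwise scale the profits so that $\pi_m=1$.

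Give item $j$ the *level* $\ell_j=\pi_i$ if $j\in S_i$, and $\ell_j=1$ if $j$ is never packed. By Lemma 1, a set of weight at most 1 has profit at most the largest level of its items. We show that

$$\sum_{j\in O}p_j\Big(\frac1{\ell_j}-\gamma\Big)\le(1+\delta_m)m.\tag{3}$$

Items of level above 4 contribute negatively, so we discard them. The other items of any $O_i$ have total profit at most 4.

Fix $0<\tau\le1/10$. Group the items that remain in $O$ by $\lfloor\log_{1+\tau}\ell_j\rfloor$, which takes at most $2/\tau$ values. In each group, the items with $p_j\le\tau^2$ form one *cheap* class. The others form *expensive* classes according to $\lfloor\log_{1+\tau}p_j\rfloor$. There are $O(\tau^{-2}\log(1/\tau))$ classes.

Sort each expensive class by nondecreasing weight and each cheap class by nonincreasing $p_j/w_j$. In each class, *reserve* the shortest initial segment of profit at least 20, or the whole class if there is no such segment. Each reserve has profit at most 24.

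Let $1\le v\le4$. We claim that a multiset $X$ of unreserved items, with $w(X)\le1$ and all levels at most $v$, has $p(X)\le(1+5\tau)v$. Suppose not, and take a minimal counterexample. Then $p(X)\le10$. Replace the part of $X$ in each class by distinct reserved items, as follows.

- In an expensive class that meets $X$, profits differ by a factor less than 2. The reserve therefore has enough items for a one-to-one replacement. The weight does not increase, and the profit falls by a factor of at most $1+\tau$.
- In a cheap class, take the longest initial segment of the reserve that is no heavier than the part being replaced. At most $\tau^2$ profit is lost.

The result is a set of weight at most 1 whose levels are at most $(1+\tau)v$. Hence $p(X)/(1+\tau)-2\tau\le(1+\tau)v$. This gives $p(X)\le(1+5\tau)v$, proving the claim.

Consequently the unreserved items of $O_i$, sorted by nondecreasing level, form an admissible list with $v_j=(1+5\tau)\ell_j$. By Lemma 2 they contribute at most $1+20\tau$ to (3). All reserved items together contribute $O(\tau^{-2}\log(1/\tau))$. Taking $\tau=\min\{1/10,(\ln m/m)^{1/3}\}$ for $m\ge2$ proves (3).

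Since $p(S_i)=\pi_i$ and $m\le z\le z^*$, we obtain

$$z=m+\sum_{\text{all }j}p_j\Big(1-\frac1{\ell_j}\Big)\ge m+\sum_{j\in O}p_j\Big(1-\frac1{\ell_j}\Big)\ge\rho z^*-\delta_mm\ge(\rho-\delta_m)z^*.\tag{4}$$

The next instance gives the matching limit.

**Instance 2** Fix $J\ge1$. The item types are $N=2,4,8,16,32,33,33^2,\dots,33^J$, as described in Table 2, with $\epsilon>0$ sufficiently small. The profit of an item of type $N$ is $1+N\epsilon$ times its base profit. There are $m$ items of type 2 and $m'$ of every other type, where $m'$ is the largest multiple of $\prod_N(N-1)$ not exceeding $m$.

**Table 2** Items of Instance 2

| Type $N$ | $2,4,8,16,32$ | $33,\dots,33^J$ |
|---|---|---|
| Weight | $1/N+\epsilon$ | $1/N+\epsilon$ |
| Base profit | $2/N$ | $33/(16N)$ |

Let $N$ be the largest type still present. In any feasible set, the reciprocals of the types sum to less than 1. If $N\le32$, this sum is at most $1-1/N$, so the base profit is at most $2(1-1/N)$.

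If $N\ge33$, write the sum as $a/32+b/N$ with integers $a,b$, where the first term comes from the types up to 32. Then $a/33+b/N$ is a multiple of $1/N$ below 1. The base profit is therefore

$$\frac{33}{16}\Big(\frac a{33}+\frac bN\Big)\le\frac{33}{16}\Big(1-\frac1N\Big).$$

In both cases $N-1$ items of type $N$ attain the bound, and the factor $1+N\epsilon$ forces this choice. So $H^m$ exhausts the types in decreasing order, and ends with one item of type 2 in each remaining knapsack.

Let $P^{(J)}$ be the sum of the base profits of the types, and let $\beta_J=\sum_{N>2}1/(N-1)<1$. As $\epsilon\to0$,

$$z\to m'(P^{(J)}-1)+m-m'\beta_J.$$

A set with one item of each type fits into a knapsack, so $z^*\ge m'P^{(J)}$. Hence $\limsup_m\rho_m\le1-\beta_J/P^{(J)}$. Finally, $\beta_J\to\beta$ and $P^{(J)}\to1025/512$ as $J\to\infty$. □

#### 3.2.2 Estimates for an admissible list

For the rest of Sect. 3, suppose that an admissible list violates (2). Put

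$$P_l=\sum_{j\le l}p_j,\qquad g_l=1-\sum_{j\le l}w_j,\qquad u_l=\frac{p_l}{v_l},\qquad k_l=\Big\lfloor\frac1{w_l}\Big\rfloor.$$

Then $w_l>1/(k_l+1)$. Admissibility gives

$$u_l\le1/k_l,\qquad v_l\ge P_{l-1}+qp_l\quad\text{for integers }0\le q\le g_{l-1}/w_l.\tag{5}$$

In particular $v_l\ge P_l$, and $u_l\le w_l/(1-w_l)$ when $w_l<1$. For $l\ge2$ define the *gain* and the *excess* of item $l$ by

$$a_l=u_l-\beta\ln(P_l/P_{l-1}),\qquad e_l=a_l-\lambda w_l.$$

**Lemma 3** *There is an index $h$ with $g_h<1/2$ and*

$$\sum_{l>h}a_l>V:=\beta-\beta\ln\frac{1025}{512}.\tag{6}$$

*Proof* Let $h$ be the first index with $g_h<1/2$ and $P_h>1/2$. For an earlier index $l$, either $P_l\le1/2$ or two copies of the items $1,\dots,l$ fit together. So $v_l\ge\max\{1,2P_l\}$, and

$$u_1+\dots+u_l\le\int_0^{P_l}\frac{dx}{\max\{1,2x\}}.$$

If $h$ did not exist, the left side of (2) would be at most $\frac12\ln(1/\gamma)<1$. So $h$ exists.

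Put $Q=P_{h-1}$, $P=P_h$, $q=\max\{1,2Q\}$ and $U=\sum_{l\le h}u_l$. We have $v_h\ge\max\{q,P\}$, and hence

$$U\le\frac Qq+\frac12\ln q+\frac{P-Q}{\max\{q,P\}}.$$

If $P>q$, this gives

$$U\le1+\tfrac12(1-q/P)+\tfrac12\ln q\le1+\tfrac12\ln P\le1+\beta\ln P.$$

If $P\le q$, then $x=P/q\in[1/2,1]$ and $U-\beta\ln P\le x-\beta\ln x$. This convex function of $x$ is at most 1 at both endpoints. So $U-\beta\ln P_h\le1$ in both cases.

Finally, $x\ge1+\ln x$ at $x=512P_n/1025$ gives $\gamma P_n\ge V+\beta\ln P_n$. The left side of (2) is thus at most $1+\sum_{l>h}a_l-V$, and (6) follows. □

From now on we consider only items $l>h$. They all have $k_l\ge2$. Call such an item *major* if $w_l>g_{l-1}/2$, and *minor* otherwise.

The function $f(u)=u+\beta\ln(1-u)$ is concave, satisfies $f(u)\le\lambda u$, and has its maximum at $u=\lambda>1/3$. For integers $k\ge2$ put

$$\psi(k)=f(1/k)-\frac\lambda{k+1},\qquad\mu(k)=\max_{k'\ge k}\,(k'+1)\psi(k').$$

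The expansion

$$(k+1)\psi(k)=\frac{\lambda-\beta/2}{k}-\beta\sum_{s\ge2}\Big(\frac1s+\frac1{s+1}\Big)k^{-s}$$

is a concave function of $1/k$ that vanishes at 0. Its values at $k=11,12,13$ are $0.003624\ldots$, $0.003685\ldots$ and $0.003682\ldots$. Therefore $\mu(k)=\mu(12)$ for $k\le12$, and $\mu(k)=(k+1)\psi(k)>0$ for $k\ge12$.

Also put

$$\theta(y)=\max\{y/6,\ \lambda-0.127/y\}.$$

On $(0,1/2]$ this function is increasing and less than $\lambda/2$.

**Lemma 4** *Let $l>h$ and $w=w_l$.*

(a) *We have $a_l\le f(u_l)$ and $e_l\le\mu(k_l)w$. If $k_l=2$, then $e_l<-0.04$. If $k_l\ge3$, then both brackets in*

$$d_l:=\psi(k_l)-e_l=\big[f(1/k_l)-a_l\big]+\lambda\Big[w-\frac1{k_l+1}\Big]\tag{7}$$

*are nonnegative.*

(b) *If $l$ is minor, then $e_l\le-\theta(g_{l-1})w$.*

(c) *Suppose that $v_l\ge CQ+qp_l$, where $C,Q>0$ and $0\le qw/(1-w)\le1/8$. If $0<Cb\le3/4$, then*

$$u_l-b\ln\Big(1+\frac{p_l}Q\Big)\le\frac w{1-w}-b\ln\Big(1+\frac{Cw}{1-(q+1)w}\Big).$$

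*Proof* Write $u=u_l$ and $g=g_{l-1}$.

(a) From $p_l/P_l\ge u$ we get $a_l\le f(u)$. If $k_l=2$, then $e_l\le f(\lambda)-\lambda/3<-0.04$. If $k_l\ge3$, then $f(u)\le f(1/k_l)$. So the brackets are nonnegative, and $e_l\le\psi(k_l)\le\mu(k_l)w$.

(b) Let $q=\lfloor g/w\rfloor\ge2$. By (5),

$$\frac{p_l}{P_l}\ge\frac u{1-(q-1)u}\ge u+(q-1)u^2.$$

Using $-\ln(1-x)\ge x+x^2/2$, we get $a_l\le\lambda u-\beta(q-\frac12)u^2$. Put $x=u/w$ and $\nu=(q-\frac12)w$. Then $\nu\ge g/2$, $\nu\ge3w/2$, and

$$-e_l/w\ge\lambda(1-x)+\beta\nu x^2.$$

Minimizing over $x$ gives the lower bound $\lambda-\lambda^2/(4\beta\nu)\ge\lambda-0.127/g$.

It remains to prove the lower bound $g/6$. For $x\le1$, the function $\lambda(1-x)+\beta gx^2/2$ is decreasing, so it is at least $\beta g/2$. For $x\ge1$, we have $x-1\le wx\le\frac23\nu x^2$. This gives the bound $(\beta-2\lambda/3)\nu\ge g/6$.

(c) The hypothesis gives $p_l/Q\ge Cu/(1-qu)$. The function $u-b\ln(1+Cu/(1-qu))$ has derivative

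$$1-\frac{Cb}{(1-qu)(1-qu+Cu)},$$

which is positive for $0\le u\le w/(1-w)$ because $(7/8)^2>3/4$. Evaluate the function at the right endpoint. □

For $K\in\{2,4,8,16,32\}$ define $E_K$ by $E_2=V-\lambda/2$ and $E_{2K}=E_K-\psi(2K-1)$. Since $\frac32\cdot\frac76\cdot\frac{15}{14}\cdot\frac{31}{30}=\frac{31}{16}$, we have

$$E_{32}=\sum_{s\ge1}\frac1{33^s-1}-\beta\ln\frac{1025}{992}-\frac\lambda{32}.\tag{8}$$

Evaluating these formulas gives Table 3. It also gives $\psi(4)<-0.00325$, $\psi(5)<0$, $\psi(6)<0$ and $\psi(8)<0.000273$.

**Table 3** Numerical bounds, in units of $10^{-6}$

| $K$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
| $E_K>$ | −10581 | 502 | 348 | 125 | 52.1 |

| $k$ | 12 | 16 | 18 | 28 | 30 | 32 | 34 | 48 |
|---|---|---|---|---|---|---|---|---|
| $\mu(k)<$ | 3686 | 3497 | 3321 | 2518 | 2392 | 2277 | 2172 | 1632 |

#### 3.2.3 The inequality for one knapsack

*Proof of Lemma 2* Say that the list *reaches stage $K$* if its first $\log_2K-1$ major items exist and have $k_l=3,7,\dots,K-1$, in this order. Stage 2 is reached trivially. We show that stage $K\le16$ forces stage $2K$, and that stage 32 is impossible.

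Suppose that stage $K$ is reached, and let $M$ be the set of these major items. Let $i$ be the next major item, with $i=n+1$ if there is none. Let $M'$ be the set of minor items between $h$ and $i$, and put $g=g_{i-1}$. Then

$$\frac1K-g=\Big(\frac12-g_h\Big)+\sum_{l\in M}\Big(w_l-\frac1{k_l+1}\Big)+\sum_{l\in M'}w_l>0.\tag{9}$$

Define the *deficit*

$$D=\lambda\Big(\frac12-g_h\Big)+\sum_{l\in M}d_l+\sum_{l\in M'}(-e_l).$$

All its terms are nonnegative by Lemma 4. Substituting $a_l=e_l+\lambda w_l$ in (6) gives

$$\sum_{l\ge i}e_l>E_K+D+\lambda g_n.\tag{10}$$

We also have

$$D\ge\int_g^{1/K}\theta(y)\,dy.\tag{11}$$

To see this, compare $D$ with (9). Each minor item $l\in M'$ that follows all of $M$ contributes at least $\int_{g_l}^{g_{l-1}}\theta$, and these intervals form one interval starting at $g$. Every other item of $M'$ has $g_{l-1}>1/K$, so it contributes at least $\theta(1/K)w_l$. The remaining terms of (9) enter $D$ with a factor of at least $\lambda$. This proves (11).

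If $i=n+1$, then (10) and (11) give $0>E_K+\int_0^{1/K}(y/6)\,dy$, contrary to Table 3. So item $i$ exists. Put

$$k=k_i\ge K,\qquad r=\frac1K-\frac1{k+1}.$$

The items after $i$ are lighter than $i$, and their total weight is less than $r$. Their excesses therefore sum to at most $\mu(k)r$.

If $k=2$, the left side of (10) is below $-0.03$, which is impossible. So $k\ge3$, and

$$0\le D+d_i<\psi(k)+\mu(k)r-E_K\le\frac{\mu(k)}K-E_K.\tag{12}$$

The following four cases exclude every remaining possibility except $K\le16$ with $k=2K-1$.

**Case 1: $K\le16$ and $k\ge2K$.**

Let $2K\le k_0\le k$. By (7) and $w_i>g/2$, we have $d_i\ge\frac\lambda2\max\{0,\,g-2/(k_0+1)\}$. Together with (11) and $\theta<\lambda/2$, this gives

$$D+d_i\ge\int_{2/(k_0+1)}^{1/K}\theta(y)\,dy.$$

Table 4 shows that this contradicts (12). We use $\theta(y)\ge\lambda-0.127/y$ for $K=2$, and $\theta(y)\ge y/6$ otherwise.

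**Table 4** Bounds on $D+d_i$ in Case 1, in units of $10^{-6}$

| $K$ | $k$ | $k_0$ | Upper bound (12) | Lower bound |
|---|---|---|---|---|
| 2 | $4$ | 4 | 8500 | 10900 |
| 2 | $\ge5$ | 5 | 12500 | 13900 |
| 4 | $\ge8$ | 8 | 420 | 1090 |
| 8 | $\ge16$ | 16 | 90 | 148 |
| 16 | $\ge32$ | 32 | 17.4 | 19.4 |

**Case 2: $K=4$ and $4\le k\le6$; or $K=k=8$; or $K=32$ and $k\ge48$.**

Here $10^6(\psi(k)+\mu(k)r)$ is at most $395$, $325$ and $51$, respectively. Each number is less than the corresponding $10^6E_K$, contrary to (12).

**Case 3: $K=8$ and $9\le k\le14$; or $K=16$ and $18\le k\le30$; or $K=32$ and $34\le k\le47$.**

By (12), $10^6D$ is less than $113$, $83$ and $16$, respectively. Thus $KD<0.00133$ and $13KD<1/(3K-2)$.

Let $j$ be the last item of $M$, and put $\kappa=K-2/3$. We first show that

$$p_j\ge P_{i-1}/\kappa.\tag{13}$$

Since $f'>1/4$ on $[0,1/7]$, (7) gives $(K-1)u_j\ge1-4Kd_j\ge\exp(-5Kd_j)$.

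For $j<l<i$ we have $g_{l-1}\ge w_i>1/(2K)$. Lemma 4(b) then gives $w_l\le12K|e_l|<0.016$, and so

$$\ln\frac{P_l}{P_{l-1}}=\frac{u_l-\lambda w_l+|e_l|}\beta\le1.03w_l+2|e_l|\le13K|e_l|.$$

As $p_j\ge u_jP_j$, these estimates yield $(K-1)p_j\ge P_{i-1}\exp(-13KD)$. Now (13) follows from $\ln(\kappa/(K-1))\ge1/(3K-2)$.

Consider item $j$ together with $k-1$ copies of item $i$. If this multiset has weight above 1, then

$$\Big(w_j-\frac1K\Big)+(k-1)\Big(w_i-\frac1{k+1}\Big)>\frac2{k+1}-\frac1K.$$

By (7) this implies

$$D+d_i\ge d_j+d_i\ge L_1(k):=\frac{\lambda(2K-k-1)}{K(k^2-1)}.$$

Otherwise $v_i\ge p_j+(k-1)p_i$. With $x=p_i/P_{i-1}$, (13) then gives

$$a_i\le\frac x{\max\{1+x,\ 1/\kappa+(k-1)x\}}-\beta\ln(1+x).$$

The two terms of the maximum agree at $x_0=(1-1/\kappa)/(k-2)<1/7$. The right side increases up to $x_0$, since $1/(1+x)>\beta$ there. It decreases after $x_0$, since $1/\kappa<\beta$. Hence $a_i\le f(\bar u)$, where

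$$\bar u=\frac{x_0}{1+x_0}=\frac{\kappa-1}{\kappa(k-1)-1}<\frac1k.$$

By (7) and the concavity of $f$,

$$d_i\ge f'(1/k)\Big(\frac1k-\bar u\Big)\ge L_2(k):=\Big(1-\frac{\beta k}{k-1}\Big)\frac{k-\kappa-1}{\kappa k(k-1)}.$$

In either event $D+d_i\ge\min\{L_1(k),L_2(k)\}$. On $K+1\le k\le2K-2$, the function $L_1$ decreases and both factors of $L_2$ increase. It therefore suffices to evaluate them at the ends of each range. Table 5 gives the contradiction.

**Table 5** Bounds in Case 3, in units of $10^{-6}$

| $K$ | $k$ | Upper bound (12) | $L_1>$ | $L_2>$ |
|---|---|---|---|---|
| 8 | 9–14 | 113 | 251 | 399 |
| 16 | 18–28 | 83 | 94 | 126 |
| 16 | 29 | 33 | 58 | 126 |
| 16 | 30 | 25 | 27 | 126 |
| 32 | 34–47 | 16 | 88 | 17.7 |

**Case 4: $K\in\{16,32\}$ and $k\in\{K,K+1\}$.**

This case contains the weights of Instance 2, so the estimate has to be exact. Put $\sigma=1/K-g$. Then $0<\sigma<r\le1/144$ and $Kr\le1/9$.

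If $u_i\le w_i$, then $e_i\le0$. The left side of (10) is then at most $\mu(12)/144<E_K$, which is impossible. Hence $1/(k+1)<u_i\le1/k$.

*The items of $M'$.* Let $l\in M'$ and $w=w_l\le\sigma$. Since $g_{l-1}>w+1/(k+1)$, (5) holds with $q=1+\lfloor1/((k+1)w)\rfloor$. For this $q$ we have $1/(k+1)<qw\le w+1/(k+1)$. Lemma 4(c), with $C=1$, $Q=P_{l-1}$ and $b=\beta$, gives

$$a_l\le\frac w{1-w}+\beta\ln\Big(1-\frac w{1-qw}\Big)\le\frac w{1-w}-\beta\Big(\frac{k+1}kw+\frac{w^2}2\Big).$$

Put $\eta=1-\beta(k+1)/k>0$. Then $a_l\le\eta w+0.71w^2$, and by (9),

$$\sum_{l\in M'}a_l\le\eta\sigma+0.71\sigma^2.\tag{14}$$

*The items after $i$.* Put

$$t=\frac{(k+1)g}{k-1},\qquad t_0=\frac{k+1}{K(k-1)},\qquad b=\frac{\beta t}{1+t}.$$

From $1/(k-1)<t<t_0$ we get $1/2<Kb<3/4$. Define

$$\varphi(x)=\frac{x^2}{1-x},\qquad\Lambda(y)=\sum_{s\ge1}\varphi\Big(\frac{Ky}{(K+1)^s}\Big),\qquad G(y)=y+b\ln(1-Ky)+\Lambda(y).$$

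On $[0,r]$, the functions $\varphi$ and $\Lambda$ are convex and increasing, and $G$ is increasing. For $l\ge i$ let

$$Q_l=p_i+\dots+p_l,\qquad y_l=1/K-(w_i+\dots+w_l)\in[\sigma,r].$$

We claim that, for $l>i$,

$$u_l-b\ln(Q_l/Q_{l-1})\le G(y_{l-1})-G(y_l).\tag{15}$$

Write $y=y_{l-1}$ and $w=w_l\le y$. The multiset with $K$ copies of each of $i,\dots,l-1$ has weight $1-Ky$. It leaves room for $q=\lfloor Ky/w\rfloor$ copies of $l$, so Lemma 4(c) applies with $C=K$ and $Q=Q_{l-1}$. With $F(x)=\ln(1+Kw/(1-x))$, it reduces (15) to

$$\varphi(w)+\Lambda(y-w)\le\Lambda(y)+b\big[F((q+1)w)-F(Ky)\big].\tag{16}$$

The bracket is nonnegative. As a function of $w$, the left side is convex, and it equals $\Lambda(y)$ both at $w=0$ and at $\bar w=Ky/(K+1)$. This proves (16) for $w\le\bar w$.

If $w>\bar w$, then $q=K$, and $F'(x)\ge Kw$ for $Ky\le x<1$. The last term of (16) is then at least

$$bK(K+1)w(w-\bar w)\ge8w(w-\bar w)\ge\varphi(w)-\varphi(\bar w).$$

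Since $\Lambda(y-w)\le\Lambda(y-\bar w)$, (16) holds here too. This proves (15).

*Item $i$ and the total.* We have $p_i/P_{i-1}\ge u_i/(1-u_i)$. The function $u-b\ln(u/(1-u))$ increases on $[1/(k+1),1/k]$, because $u(1-u)\ge k/(k+1)^2>3/(4K)>b$ there. Thus

$$u_i-b\ln(p_i/P_{i-1})\le1/k+b\ln(k-1).$$

Add (15) for all $l>i$, whose right sides sum to at most $G(r)-G(\sigma)$. With $x=Q_n/P_{i-1}$, the result is

$$\sum_{l\ge i}u_l-b\ln(x/t)\le\frac1k+r-\sigma+\Lambda(r)-\Lambda(\sigma).$$

Since $\ln(1+x)$ is convex in $\ln x$, we have $\beta\ln(1+x)\ge\beta\ln(1+t)+b\ln(x/t)$. Also

$$\ln(1+t_0)-\ln(1+t)\le\frac{t_0-t}{1+t}\le\frac{k+1}k\,\sigma.$$

Combining the last three inequalities gives

$$\sum_{l\ge i}a_l\le T-\eta\sigma-\Lambda(\sigma),\qquad\text{where }T=\frac1k+r+\Lambda(r)-\beta\ln(1+t_0).\tag{17}$$

Now $\Lambda(\sigma)\ge(16/17)^2\sigma^2>0.71\sigma^2$. Moreover, $\sum_{l\in M}a_l\le\sum_{l\in M}\psi(k_l)+\lambda(1/2-1/K)$ by Lemma 4(a). So (6), (14) and (17) imply

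$$T-\lambda/K>E_K.\tag{18}$$

The arguments of $\varphi$ in $\Lambda(r)$ sum to $r$, so $\Lambda(r)\le\varphi(r)$. For $(K,k)=(16,16)$, $(16,17)$ and $(32,33)$, this bounds $10^6(T-\lambda/K)$ by $85$, $7$ and $37$, respectively. By Table 3, (18) fails in each case.

For $(K,k)=(32,32)$ we have $r=\sum_{s\ge2}33^{-s}$ and $\Lambda(r)=\sum_{s\ge2}\varphi(33^{-s})$. Hence

$$T=\sum_{s\ge1}\frac1{33^s-1}-\beta\ln\frac{1025}{992}.$$

By (8), $T-\lambda/32=E_{32}$, so the strict inequality (18) fails again.

The list must therefore pass through the stages $2,4,8,16,32$, and at stage 32 every value of $k$ is excluded. No admissible list violates (2). □

## 4 Conclusion and extension

With an exact KP solver, the successive algorithm has worst-case ratio $m/(2m-1)$ over all capacities, and its ratio for identical knapsacks tends to $\rho=0.696639\ldots$. Both guarantees extend to approximate solvers.

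**Theorem 3** *Let $m\ge2$ and $\alpha=1-\epsilon$.*

(a) *For all capacities, $H^m_\epsilon$ satisfies*

$$z\ge\frac{\alpha m}{m+\alpha(m-1)}\,z^*.$$

*This is best possible if $H_\epsilon$ may return any $\alpha$-approximate solution.*

(b) *For identical capacities, $H_\epsilon^m$ satisfies $z\ge\alpha(\rho-\delta_m)z^*$, with $\delta_m$ as in Theorem 2.*

*Proof* (a) Inequality (1) still holds, and $\pi_i\le p(S_i)/\alpha$. Since $\min\{z,mp(S_m)\}\le(1-\alpha/m)z+\alpha p(S_m)$, we get $z^*\le(1+1/\alpha-1/m)z$.

For tightness, modify Instance 1. Give items $1,\dots,m-1$ profit 1, give the $m$ items of weight $B$ profit $1/\alpha$, and add one item of weight $B$ and profit 1. The algorithm may pack items $1,\dots,m-1$ in order and then the added item. This gives $z=m$, while $z^*\ge m-1+m/\alpha$.

(b) Normalize as in Sect. 3.2.1. The proof of (3) does not use $p(S_i)=\pi_i$, so (3) remains true. In (4), the first term $m$ becomes $\sum_ip(S_i)/\pi_i\ge\alpha m$. Hence $z\ge\alpha(\rho z^*-\delta_mm)$. Since $z\ge\alpha m$, we obtain $z\ge\alpha\rho z^*/(1+\delta_m)\ge\alpha(\rho-\delta_m)z^*$. □

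For $m=2,3$ and unrestricted capacities, part (a) is strictly stronger than the bounds $2\alpha/3$ and $3\alpha/5$ of Wang and Xing.

Theorem 2 does not determine $\rho_m$ for any fixed $m\ge4$, and we do not know whether $\rho_m\ge\rho$ for every $m$. The ratio for each individual choice of four or more capacities also remains open.
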